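# Two Schedules Suffice: Tight Bounds for Inference Offloading Under a Fixed Number of Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Edge Device (ED) that offloads inference jobs to Edge Servers (ESs) faces a deadline on every processor, and often limits on shared links and energy as well. For one ED and one ES, the algorithm AMR² of Fresa and Champati nearly maximizes the total accuracy, but its makespan guarantee is twice the deadline. Standard rounding reduces the overrun to a factor $1+\varepsilon$ and meets one limit exactly. We determine how many limits can be met exactly.

Consider a feasible instance with a fixed number $d$ of resources, where a job may use several resources at once. We propose Schedule Pairs by Archiving and Crossover (SPAC), which finds *two* schedules such that *every* limit is met exactly by at least one of them. Both lose less than $\varepsilon$ in total accuracy and exceed no limit by more than a factor $1+\varepsilon$. The runtime is polynomial in the input size and $1/\varepsilon$. Thus $\lceil d/2\rceil$ limits can be met, whereas meeting one more is NP-hard for every $d\ge2$.

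The exponent of the runtime is polynomial in $d$. Under the Exponential Time Hypothesis, it must be almost linear in $d$ even to meet a small fixed fraction of the limits. Finally, when all limits must be met, we find the least accuracy loss achievable in polynomial time, up to $\varepsilon$ and assuming P $\ne$ NP, in two cases: when jobs may be skipped, and when there is one ES and the ED could finish all jobs alone.

## I. Introduction

An Edge Device (ED) can run an inference job on one of several small Machine Learning (ML) models, or send it to a more accurate model on an Edge Server (ES). Fresa and Champati [1] formulated the problem of maximizing the total accuracy of $n$ jobs when the ED and the ES must both finish by time $T$. Their algorithm AMR² rounds a Linear Programming (LP) relaxation. It loses only an additive constant in accuracy and has makespan at most $2T$.

This problem has two constrained resources. Further servers [2], a shared uplink, or an energy budget [3] increase that number, and an offloaded job then uses several resources at once. For a fixed number $d$ of resources, Dynamic Programming (DP) on rounded data improves the factor 2 to $1+\varepsilon$. One limit can even be met exactly, by making its load the objective of the DP [4], [5]. However, a small overrun of a hard deadline is still a missed deadline. We therefore ask: *given that some schedule meets all $d$ limits, how many can a polynomial-time scheduler meet exactly, while nearly meeting the others and nearly maximizing the accuracy?*

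One might expect the answer to be one, since meeting two prescribed limits is NP-hard. It is in fact $\lceil d/2\rceil$, because the scheduler may choose which limits to meet.

Our approach is to find two almost feasible schedules that differ in many places, and to exchange parts between them. Whatever load one schedule gains on a resource, the other loses. If this shift exceeds the rounding error, one of the two meets the limit. The difficulty is that the differences must exceed the rounding error on all resources simultaneously, and the right precision for each resource is unknown. We resolve this with an archive of schedules. Either the unknown optimal schedule differs substantially from the archived ones, or the archive describes it well enough to run the DP at a finer precision.

We obtain the following results, where $N$ is the input length.

- We propose Schedule Pairs by Archiving and Crossover (SPAC), with runtime $(N/\varepsilon)^{O(d^7)}$. On a feasible instance it returns two schedules that together meet all $d$ limits. Each loses less than $\varepsilon$ in total accuracy and is within a factor $1+\varepsilon$ of every limit (Theorem 2). The underlying result holds for paths in any layered graph (Theorem 1).
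- One of the two schedules meets $\lceil d/2\rceil$ limits. For every $d\ge2$, meeting $\lceil d/2\rceil+1$ is NP-hard (Theorem 3).
- Assume the Exponential Time Hypothesis (ETH). For general instances, where a model may use many resources, meeting any fixed positive fraction of the limits requires time $N^{d/\mathrm{polylog}\,d}$. It is also impossible in time $f(d)N^{O(1)}$ for any computable $f$ (Theorem 4).
- Suppose all limits must be met and P $\ne$ NP. If any job may be skipped at an accuracy cost of at most $\Delta$, the best polynomial-time loss for fixed $d$ is $\lfloor d/2\rfloor\Delta$, up to $\varepsilon$. In the system of [1], if the ED could finish all jobs alone, it is the accuracy gap between the best and worst *local* models, up to $\varepsilon$. With a second ES, the latter assumption gives no constant bound (Theorems 5–7).

Section II reviews earlier work and Section III defines the problem. Sections IV and V describe and analyse SPAC. Section VI proves the lower bounds, Section VII treats schedules that meet every limit, and Section VIII concludes.

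## II. Related Works

### A. Offloading Inference Jobs

In [1], the ED has $m$ models with accuracies $a_1\le\dots\le a_m$, and the ES has one model with accuracy $a_{m+1}\ge a_m$. AMR² has makespan at most $2T$ and loses at most $2(a_{m+1}-a_1)$. Its analysis counts the fractional jobs in a basic LP solution. The journal version [2] extends the algorithm to several ESs. Neither version guarantees that the deadline is met.

### B. Scheduling With Several Budgets

Shmoys and Tardos [6] obtain optimal cost and makespan $2T$ for the generalized assignment problem. Approximation schemes for a fixed number of machines go back to Horowitz and Sahni [7]. Schemes that slightly relax the budgets are known for many multi-objective problems [8] and for integer programs with few constraints [9]. Davies, Guruswami and Ren [10] trade makespan against the fraction of rejected jobs.

Xue et al. [4] enforce one constraint of a routing problem and approximate the others. Herzel et al. [5] develop this "one-exact" guarantee in general. To our knowledge, no published polynomial-time guarantee for our problem meets more than one limit exactly.

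The closest work is that of Bazgan et al. [11]. For $p$ objectives, they prove that there *exists* a polynomial-size set of solutions that approximates every solution in all objectives and is at least as good in $\lceil p/2\rceil$ of them. They also show that this number cannot be increased. The fraction one half thus already appears in their work. Their proof uses domination in majority tournaments and does not give an efficient algorithm. In our problem a suitable schedule exists by assumption, and the task is to find one.

We borrow bit scaling [12] and the Littlewood–Offord inequality of Erdős [13]. Our runtime lower bound starts from the hardness results in [14], [15]. Encoding agreement of labels by knapsack constraints is known, see for example [16], and comparing many labels at once follows Feige [17]. The usual encoding of an equality by two opposite inequalities always leaves one of them satisfied. We therefore need a different encoding to obtain hardness below one half.

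## III. System Model

### A. Jobs, Models and Accuracy

There are $n$ jobs, indexed by $j$. Job $j$ must be assigned to one model from a nonempty set $M_j$ of admissible models. Copies of an ML model on different machines count as different models. Model $i$ gives job $j$ a rational accuracy $a_{ij}\in[0,1]$. The number of models is part of the input.

### B. Resources

There are $d$ resources, and resource $k$ has a positive integer limit $T_k$. Running job $j$ on model $i$ places an integer demand $p_{ijk}\ge0$ on resource $k$. Numbers are written in binary. The system of [1] has $d=2$, $T_1=T_2=T$ and $a_{ij}=a_i$, and each of its models uses one resource.

### C. Optimization Problem

A *schedule* is a binary matrix $\mathbf x$ with $\sum_{i\in M_j}x_{ij}=1$ for every $j$. Problem $\mathcal P_d$ is

$$
\text{maximize } A(\mathbf x)=\sum_{j}\sum_{i\in M_j}a_{ij}x_{ij}
\quad\text{subject to}\quad
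C_k(\mathbf x)=\sum_j\sum_{i\in M_j}p_{ijk}x_{ij}\le T_k\quad\forall k .
$$

A schedule *meets* limit $k$ if $C_k(\mathbf x)\le T_k$, and it is *feasible* if it meets all limits. An instance is feasible if it has a feasible schedule, and then $A^*$ denotes its optimal value. We write $P_k(\mathbf x)$ for the largest demand that a single job places on resource $k$ under $\mathbf x$. Throughout, $1/\varepsilon$ is a positive integer.

## IV. Schedule Pairs by Archiving and Crossover (SPAC)

SPAC first builds a graph in which every path is a nearly feasible schedule of high accuracy. It then searches this graph for two paths that together meet all limits.

### A. From Schedules to Paths

For every resource $k$, we guess a job and model of an optimal schedule that place the largest demand on $k$. Call this demand $P_k$. There are at most $N^d$ guesses, and we keep those with $P_k\le T_k$ for all $k$.

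Given a guess, restrict each guessed job to its guessed model. Delete every pair $(i,j)$ with $p_{ijk}>P_k$ for some $k$, and discard the guess if a job has no model left. Every remaining schedule has $P_k(\mathbf x)=P_k$. Define

$$
\hat p_{ijk}=\left\lfloor \frac{n\,p_{ijk}}{\varepsilon P_k}\right\rfloor,\qquad
\hat a_{ij}=\left\lfloor \frac{n\,a_{ij}}{\varepsilon}\right\rfloor ,
$$

with $\hat p_{ijk}=0$ if $P_k=0$.

For each integer target $\theta\in[0,n^2/\varepsilon]$, build a graph with layers $0,\dots,n$. A vertex in layer $j$ records the $d+1$ sums of these rounded quantities over the first $j$ jobs. An arc into layer $j$ chooses a model $i$ for job $j$. It carries the *unrounded* demands $p_{ij1},\dots,p_{ijd}$ as its $d$ lengths.

In the last layer, keep the vertices whose accuracy sum is at least $\theta$ and whose $k$-th demand sum, multiplied by $\varepsilon P_k/n$, is at most $T_k$ for every $k$. Merge them into one sink. Every source–sink path is then a schedule $\mathbf x$ with

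$$
A(\mathbf x)\ge \theta\varepsilon/n,\qquad C_k(\mathbf x)\le T_k+\varepsilon P_k(\mathbf x)\quad\forall k. \tag{1}
$$

### B. The Archive

Now consider any directed graph with layers $0,\dots,n$, one source, one sink, and arcs only from each layer to the next. Parallel arcs are allowed. Each arc $e$ has integer lengths $0\le\ell_k(e)<2^\beta$ for $k=1,\dots,d$. Let $Q\ge2$ bound both $\beta$ and the encoding length of the graph and the limits.

A *path* runs from the source to the sink, and it meets limit $k$ if its $\ell_k$-length is at most $T_k$. A *segment* $y[u,v]$ is the part of a path $y$ between two distinct vertices $u$ and $v$ on it.

For $t\in\{0,\dots,\beta\}$, let $\ell_k^t(e)=\lfloor \ell_k(e)/2^t\rfloor$, and extend all lengths additively. A segment $g$ has at most $n$ arcs, so

$$
0\le \ell_k(g)-2^t\ell_k^t(g)\le n2^t, \tag{2}
$$

$$
0\le \ell_k^{t-1}(g)-2\ell_k^t(g)\le n\qquad(t\ge1). \tag{3}
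$$

A *scale* is a vector $s\in\{0,\dots,\beta\}^d$. The *archive* contains a set $Y_s$ of paths for each scale $s$. Put $L=d^2$. We use three properties of a path $y$.

**Feasibility at a scale.** The path is *$s$-feasible* if $2^{s_k}\ell_k^{s_k}(y)\le T_k$ for all $k$. By (2), it then has $\ell_k(y)\le T_k+n2^{s_k}$. If $s_k=0$, it meets limit $k$.

**Novelty.** A segment $y[u,v]$ is *$(s,k)$-new* if every $y'\in Y_s$ that visits both $u$ and $v$ satisfies

$$
\left|\ell_k^{s_k}(y[u,v])-\ell_k^{s_k}(y'[u,v])\right|>3n^2. \tag{4}
$$

This holds vacuously if there is no such $y'$. The path is *$s$-novel* if, for each $k$ with $s_k>0$, it contains $L$ arc-disjoint $(s,k)$-new segments. Segments chosen for different $k$ may overlap. A *signature* lists the endpoints of the chosen segments for each such $k$. There are at most $Q^{2dL}$ signatures per scale.

**Tracking.** Let $\Lambda_{k,t}$ be the set of integers of the form

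$$
\lambda_1+\dots+\lambda_{2L}+c,\qquad c\in\mathbb Z,\quad |c|\le7Ln^2 .
$$

Here each $\lambda_i$ is zero, the $\ell_k^t$-length of an arc, or the $\ell_k^t$-length of a segment of a path archived at *any* scale. The path $y$ is *$s$-tracked* if, for all $k$, every prefix of $y$ has its $\ell_k^{s_k}$-length in $\Lambda_{k,s_k}$.

A path with all three properties is an *$s$-candidate*. The purpose of tracking is to keep the search for candidates small.

**Lemma 1.** *Let $Z\ge1$ bound the number of archived paths and the size of every $\Lambda_{k,t}$. In time $Q^{2dL}(QZ)^{O(d)}$, we can find an $s$-candidate with a signature, or determine that none exists.*

*Proof.* Try every list of endpoints in which the segments for each $k$ occupy non-overlapping ranges of layers, apart from shared ends. Force the path through the listed vertices by deleting the other vertices in their layers.

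Process the layers in order. A DP state consists of a vertex and two numbers for each $k$. These are the $\ell_k^{s_k}$-length of the current prefix and that of the prefix ending where the most recent listed segment for $k$ began (initially zero). Discard states with a number outside $\Lambda_{k,s_k}$. At most $QZ^{2d}$ states remain.

When a listed segment ends, its rounded length is the difference of the two numbers, so (4) can be tested against the archive. At the sink, test $s$-feasibility. The surviving paths are exactly the candidates with the given signature. ∎

### C. SPAC Description

Suppose two paths $y$ and $y'$ both visit all vertices of a signature. Cutting at these vertices divides each path into $R\le2dL+1$ pieces with matching endpoints. For $\sigma\in\{-1,1\}^R$, the *crossover* $z_\sigma$ follows $y$ on piece $i$ if $\sigma_i=1$, and follows $y'$ otherwise. Every crossover is a path.

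> **Algorithm 1: SPAC**
>
> 1. For every guess and every target $\theta$, build the graph of Section IV-A and run Algorithm 2 on it.
> 2. Among the runs that return a pair, output a pair with the largest $\theta$.

> **Algorithm 2: Finding a pair of paths**
>
> 1. Set $Y_s=\emptyset$ for every scale $s$.
> 2. Using Lemma 1, find a scale $s$ and an $s$-candidate $y$ with a signature. If there is none, report failure.
> 3. If no path in $Y_s$ visits all vertices of the signature, add $y$ to $Y_s$ and go to step 2.
> 4. Otherwise let $y'\in Y_s$ be such a path. Try all $\sigma$, and return a pair $(z_\sigma,z_{-\sigma})$ such that each limit is met by at least one of the two paths.

*Computational complexity.* The paths added to a given $Y_s$ have distinct signatures, because a repeated signature leads to step 4. Hence at most $(\beta+1)^dQ^{2dL}=Q^{O(d^3)}$ paths are ever archived. Each $\Lambda_{k,t}$ therefore has size $Q^{O(d^3L)}=Q^{O(d^5)}$ and can be listed in that time.

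By Lemma 1, all searches together take time $Q^{O(d^6)}$. Step 4 tries $2^{O(d^3)}$ vectors. The graphs of Section IV-A have $Q=(N/\varepsilon)^{O(d)}$, so SPAC runs in time $(N/\varepsilon)^{O(d^7)}$.

## V. Analysis of SPAC

We show that step 2 of Algorithm 2 never fails on a feasible instance, and that step 4 always finds a pair.

**Lemma 2.** *Suppose a path $y^*$ meets all limits. Whatever the contents of the archive, $y^*$ is an $s$-candidate for some scale $s$.*

*Proof.* For each $k$, let $s_k$ be the smallest $t$ such that all prefixes of $y^*$ have their $\ell_k^t$-lengths in $\Lambda_{k,t}$. Such a $t$ exists, because all $\ell_k^\beta$-lengths are zero. Thus $y^*$ is $s$-tracked. It is $s$-feasible because lengths are rounded down.

Suppose it is not $s$-novel. Then, for some $k$ with $t=s_k>0$, it has no $L$ arc-disjoint $(s,k)$-new segments. Repeatedly take the new segment that ends first among those containing no marked arc, and mark its last arc. The segments taken are arc-disjoint, so at most $L-1$ arcs are marked. At the end, every new segment contains a marked arc.

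Any prefix of $y^*$ consists of at most $L-1$ marked arcs and at most $L$ segments without marked arcs. Let $g$ be one of these segments. It is not new, so some segment $g'$ of an archived path has $|\ell_k^t(g)-\ell_k^t(g')|\le3n^2$. By (3),

$$
|\ell_k^{t-1}(g)-\ell_k^{t-1}(g')|\le6n^2+n\le7n^2 .
$$

The $\ell_k^{t-1}$-length of the prefix is therefore within $7Ln^2$ of a sum of at most $2L-1$ lengths of arcs and archived segments. So it lies in $\Lambda_{k,t-1}$. This holds for every prefix, which contradicts the minimality of $s_k$. ∎

The next lemma uses the following theorem of Erdős [13]. If real numbers $\delta_1,\dots,\delta_L$ have absolute value at least $c>0$, then at most $\binom{L}{\lfloor L/2\rfloor}$ sign vectors put $\sum_i\sigma_i\delta_i$ in any given open interval of length $2c$. We also use the standard estimate $2^{-L}\binom{L}{\lfloor L/2\rfloor}<1/\sqrt L$.

**Lemma 3.** *In step 4, there is a $\sigma$ such that every limit is met by $z_\sigma$ or by $z_{-\sigma}$.*

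*Proof.* Let $\mu_k=(\ell_k(y)+\ell_k(y'))/2$. Let $2\delta_{ki}$ be the $\ell_k$-length of piece $i$ of $y$ minus that of piece $i$ of $y'$. Then

$$
\ell_k(z_{\pm\sigma})=\mu_k\pm X_k,\qquad X_k=\sum_{i=1}^R\sigma_i\delta_{ki}. \tag{5}
$$

Both $y$ and $y'$ are $s$-feasible. Choose $\sigma$ uniformly at random and consider a resource $k$.

**Case 1:** $s_k=0$. Then $\mu_k\le T_k$, so by (5) one of the two crossovers meets limit $k$ for every $\sigma$.

**Case 2:** $s_k>0$. Put $c=n2^{s_k}$, so that $\mu_k\le T_k+c$. By (5), one of the crossovers meets limit $k$ whenever $|X_k|\ge c$.

The path $y'$ visits the endpoints of all $L$ new segments listed for $k$. By (2) and (4), the true lengths of $y$ and $y'$ on each of these segments differ by more than

$$
(3n^2-n)2^{s_k}\ge2nc .
$$

Each segment consists of at most $n$ pieces, so it contains a piece with $|\delta_{ki}|\ge c$. Since the segments are arc-disjoint, this gives $L$ distinct pieces. Fixing the signs of all other pieces and applying Erdős's theorem yields

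$$
\Pr[\,|X_k|<c\,]<1/\sqrt L=1/d .
$$

By a union bound over the resources, the probability that both crossovers miss the same limit is less than one. ∎

**Theorem 1.** *Algorithm 2 stops in time $Q^{O(d^6)}$. If some path meets all $d$ limits, it returns two paths such that each limit is met by at least one of them.*

*Proof.* The runtime was bounded in Section IV-C. If a path meets all limits, Lemmas 1 and 2 exclude failure in step 2. The algorithm therefore reaches step 4, which succeeds by Lemma 3. ∎

**Theorem 2.** *On a feasible instance of $\mathcal P_d$, SPAC returns in time $(N/\varepsilon)^{O(d^7)}$ two schedules such that each limit is met by at least one of them. Each of the two schedules $\mathbf x$ satisfies*

$$
A(\mathbf x)>A^*-\varepsilon,\qquad
C_k(\mathbf x)\le T_k+\varepsilon P_k(\mathbf x)\le(1+\varepsilon)T_k\quad\forall k .
$$

*Proof.* Take an optimal schedule and its correct guess. Let $\theta^*$ be its rounded accuracy sum, so that $\theta^*>nA^*/\varepsilon-n$. In the graph for this guess and target, the optimal schedule is a path meeting all limits. That run returns a pair by Theorem 1. Hence SPAC outputs a pair from a run with $\theta\ge\theta^*$. The bounds follow from (1) and $P_k(\mathbf x)\le T_k$. ∎

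**Corollary 1.** *One of the two schedules in Theorem 2 meets at least $\lceil d/2\rceil$ limits. If all accuracies are multiples of $1/q$ and $\varepsilon\le1/q$, both have total accuracy at least $A^*$.*

Accuracies measured on a common test set of $q$ samples have this form.

***Remark:*** Theorem 1 also applies to routing with a fixed number $d$ of nonnegative additive constraints. Unroll a network with $n$ nodes into layers, allowing waiting at the destination at zero length. As in Section IV-A, record the lengths rounded down to multiples of $\varepsilon T_k/n$, and discard states that exceed a limit. Run Algorithm 2 and remove cycles from the two resulting walks. If a feasible route exists, one of the two routes meets $\lceil d/2\rceil$ constraints exactly and the rest within a factor $1+\varepsilon$. The scheme of [4] meets one constraint exactly, although that one may be prescribed.

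## VI. Lower Bounds

### A. The Number of Limits

An elementary construction shows that Corollary 1 is tight. It uses the NP-complete problem PARTITION [18]: given positive integers $c_1,\dots,c_q$ with sum $2B$, decide whether some subset has sum $B$.

**Theorem 3.** *Fix $d\ge2$. Unless P $=$ NP, no polynomial-time algorithm meets $\lceil d/2\rceil+1$ limits on every feasible instance of $\mathcal P_d$. This holds with no requirement on the accuracy or the other loads, even for one ED and $d-1$ ESs with one model each.*

*Proof.* Form $\lfloor d/2\rfloor$ disjoint pairs of machines, and give every machine the limit $B$. Each pair receives its own $q$ jobs, admissible only on that pair, with processing times $c_1,\dots,c_q$ on either machine.

If a partition exists, the instance is feasible. A schedule that meets $\lceil d/2\rceil+1$ limits misses at most $\lfloor d/2\rfloor-1$. It therefore meets both limits of some pair, and so exhibits a partition. Running the algorithm with a polynomial time-out and checking its output would decide PARTITION. ∎

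If every job must be admissible everywhere, as in [1], give the excluded assignments time $2B+1$. The theorem then applies to all algorithms that keep the makespan guarantee $2T$ of AMR².

### B. The Runtime

We next show that the exponent must grow almost linearly with $d$, even for a much weaker goal than that of SPAC.

A *projection game* is a bipartite multigraph on vertex sets $U$ and $V$. Each $u\in U$ has a nonempty label set $\Sigma_u$, and each $v\in V$ has the labels $1,\dots,r$. Each edge $e=(u,v)$ has a map $\pi_e:\Sigma_u\to\{1,\dots,r\}$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Lemma 4.** *A projection game with $d$ edges can be converted, in time polynomial in its size and $r$, into an instance of $\mathcal P_d$ with two properties. If the game has value 1, the instance is feasible. If a schedule meets $h$ limits, some labeling satisfies at least $h$ edges.*

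*Proof.* Create a job for each $u\in U$, whose models are the labels in $\Sigma_u$. A schedule chooses labels $\alpha_u$. It thereby makes a *proposal* $b_e=\pi_e(\alpha_u)$ on each edge $e=(u,v)$.

Let $D_v$ be the degree of $v$, and let $H=d+1$. For each edge $e=(u,v)$, create a resource with limit $D_vH^r$ and load

$$
D_v\left(H^r-H^{b_e}\right)+\sum_{e'\ni v}H^{b_{e'}} .
$$

Each term is nonnegative and depends on the model of a single job, so this defines valid demands. They have $O(r\log H)$ bits.

Limit $e$ is met if and only if

$$
\sum_{e'\ni v}H^{b_{e'}}\le D_vH^{b_e}.
$$

This holds if $b_e$ is a largest proposal at $v$. Otherwise it fails, since the left side is at least $H^{b_e+1}>D_vH^{b_e}$.

If a labeling satisfies all edges, the proposals at each $v$ coincide, and all limits are met. Conversely, given a schedule, label each $v$ by its largest proposal. Every edge whose limit is met is then satisfied. ∎

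A *2-CSP* has $\kappa$ variables over an alphabet of size $r\ge2$, and constraints that each involve two variables. Its value is the largest fraction of constraints that one assignment satisfies. We use three published results.

- **(F1)** [14] Under ETH, for every $\eta>0$ there is a $\zeta>0$ with the following property. For 2-CSPs with $O(\kappa)$ constraints, no algorithm distinguishes value 1 from value at most $\eta$ in time $r^{\kappa/\log^\zeta\kappa}$ for all large $\kappa$.
- **(F2)** [15] Under ETH, there is an $\eta_0>0$ such that no algorithm distinguishes 2-CSPs of value 1 from those of value at most $1-\eta_0$ in time $f(\kappa)r^{O(1)}$, for any computable $f$. Here the number of constraints is bounded by a computable function of $\kappa$.
- **(F3)** [19] If a projection game has value at most $1-\eta$, its $t$-fold parallel repetition has value at most $(1-\eta/2)^{c\eta t}$, where $c>0$ is an absolute constant.

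**Theorem 4.** *Assume ETH and fix $\gamma\in(0,1]$. Consider algorithms that meet at least $\gamma d$ limits on every feasible instance of $\mathcal P_d$, for every $d$, with no requirement on the accuracy or the other loads.*

1. *There is a constant $C=C(\gamma)$ such that no such algorithm runs in time $N^{O(d/\log^C(2d))}$.*
2. *No such algorithm runs in time $f(d)N^{O(1)}$ for a computable $f$.*

*Proof.* By Lemma 4, such an algorithm, run with a time-out, distinguishes projection games of value 1 from those of value less than $\gamma$.

**Part 1.** Apply (F1) with $\eta=\gamma/5$. Put $C=2\zeta+2$ and $D=\lceil\log^{\zeta+1}\kappa\rceil$. Call a variable *heavy* if it occurs in more than $D$ constraints, and *light* otherwise. There are $O(\kappa/D)$ heavy variables.

Suppose at least half of the constraints join two heavy variables. In time $r^{O(\kappa/D)}$, test whether these constraints can all be satisfied. They can if the value is 1. They cannot if the value is at most $\eta<1/2$.

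Otherwise, choose a set $U$ of light variables such that at least a quarter of all constraints have exactly one variable in $U$. A uniformly random subset of the light variables achieves this in expectation, and the method of conditional expectations finds one. Keep only these $d=O(\kappa)$ constraints, and let $V$ be the set of variables outside $U$.

Form a projection game with the kept constraints as edges. A label of $u\in U$ specifies a value for $u$ and for each of its neighbours in $V$, such that all kept constraints at $u$ hold. If some $u$ has no label, the 2-CSP is unsatisfiable and we stop. The map $\pi_e$ extracts the value of the other endpoint of $e$.

A satisfiable 2-CSP gives a game of value 1. A labeling that satisfies $h$ edges gives an assignment that satisfies $h$ constraints. Hence a 2-CSP of value at most $\eta$ gives a game of value at most $4\eta<\gamma$.

Each $u$ has at most $r^{D+1}$ labels, so the instance from Lemma 4 has $N=r^{O(D)}$. The assumed algorithm then takes time

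$$
r^{O(D\kappa/\log^C\kappa)}=r^{O(\kappa/\log^{\zeta+1}\kappa)} .
$$

The test in the first case obeys the same bound. This contradicts (F1).

**Part 2.** Take a 2-CSP from (F2), rejecting it if some constraint has no satisfying pair. Form the game whose left vertices are the constraints, labeled by satisfying pairs, and whose right vertices are the variables. Its value is either 1 or at most $1-\eta_0/2$.

By (F3), a constant number of repetitions gives a projection game of value either 1 or less than $\gamma$. Its size is polynomial in that of the 2-CSP, and its number of edges is bounded by a computable function of $\kappa$. A runtime of $f(d)N^{O(1)}$ would therefore contradict (F2). ∎

## VII. Meeting Every Limit

By Theorem 3, finding a feasible schedule requires a further assumption. We consider two assumptions that make feasibility easy, and determine the cost in accuracy.

### A. Jobs That May Be Skipped

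Suppose every job admits a model 0 with zero demands, such as returning a default answer. Suppose also that $a_{ij}-a_{0j}\le\Delta$ for all $i$ and $j$. This case includes the $d$-dimensional knapsack problem. Skipping the fractional jobs of a basic optimal LP solution loses at most $d\Delta$.

**Theorem 5.** *For fixed $d$ and jobs that may be skipped, a feasible schedule with total accuracy at least $A^*-\lfloor d/2\rfloor\Delta-\varepsilon$ can be found in time polynomial in $N$ and $1/\varepsilon$. For $d\ge2$ and $\Delta>0$, guaranteeing a loss below $\lfloor d/2\rfloor\Delta$ is NP-hard.*

*Proof.* Take a schedule from Theorem 2 that misses at most $\lfloor d/2\rfloor$ limits. For each missed limit $k$, select a job with demand $P_k(\mathbf x)$, and skip all selected jobs. Each overrun was at most $\varepsilon P_k(\mathbf x)$, and no load increases, so the result is feasible. Each skipped job costs at most $\Delta$.

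For the lower bound, use the instance of Theorem 3. Give skipping accuracy 0 and every other model accuracy $\Delta$. If a partition exists, the optimum skips nothing. A feasible schedule with loss below $\lfloor d/2\rfloor\Delta$ then skips no job of some pair of machines, and so exhibits a partition. ∎

### B. An ED That Can Finish Alone

We return to the system of [1], in which no job may be skipped. Job $j$ takes time $p_{ij}$ on model $i$, and the accuracies are $a_1\le\dots\le a_m\le a_{m+1}$. Let $f_j=\min_{i\le m}p_{ij}$, and assume

$$
\sum_j f_j\le T. \tag{6}
$$

**Theorem 6.** *With one ES and under (6), a schedule with makespan at most $T$ and total accuracy at least $A^*-(a_m-a_1)-\varepsilon$ can be found in time polynomial in $N$ and $1/\varepsilon$. For any fixed accuracies with $a_1<a_m$, guaranteeing makespan at most $T$ and a loss below $a_m-a_1$ is NP-hard.*

*Proof.* Put $w_{ij}=p_{ij}-f_j$ for $i\le m$, and $S=T-\sum_jf_j\ge0$. The constraint on the ED becomes

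$$
\sum_{j}\sum_{i\le m}w_{ij}x_{ij}\le S+\sum_jf_jx_{(m+1)j}. \tag{7}
$$

Guess the largest value $W$ of $w_{ij}$ used by an optimal schedule, taking $W=0$ if it runs no job locally. Forbid larger values. If $W=0$, then (7) holds automatically and we omit it.

If $W>0$, round each $w_{ij}$ up to a multiple of $W/n$. In the last sum of (7), replace $f_j$ by $\min\{f_j,nW\}$ rounded down to a multiple of $W/n$. The rounded constraint implies (7).

Now take the optimal schedule and move a job attaining $W$ to its fastest local model. This loses at most $a_m-a_1$ and creates slack $W$ in (7). The new schedule satisfies the rounded constraint. Indeed, if an offloaded job has $f_j\ge nW$, the right side is at least $nW$ and the left side is at most $nW$. Otherwise the rounding errors total at most $W$.

Round the accuracies down to multiples of $\varepsilon/n$. Run a DP over the jobs that stores the least exact ES time for each rounded accuracy sum and each pair of rounded sums in (7). It has polynomially many states. Over all guesses, the most accurate final state that satisfies the rounded ED constraint and the ES constraint gives the claimed schedule.

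For the lower bound, use the NP-complete variant of PARTITION in which $2q$ numbers with sum $2B$ must be split into two sets of $q$ numbers with equal sums [18]. Set $T=q(B+1)+B$. Job $j$ takes time 0 on model 1, time $c_j+B+1$ on models $m$ and $m+1$, and time $T+1$ on any other model. Then (6) holds, and models $m$ and $m+1$ can each take at most $q$ jobs.

Both take exactly $q$ jobs only if the schedule exhibits a partition. If a partition exists, then $A^*=q(a_m+a_{m+1})$, and every feasible schedule that does not exhibit one loses at least $a_m-a_1$. ∎

Unlike the bound for AMR², this loss does not depend on the accuracy of the ES. The following example shows that the result is specific to one server.

**Theorem 7.** *Fix $\delta\in(0,1)$ and accuracies with $a_1<a_m$. With two ESs of accuracy $a_{m+1}$, it is NP-hard to guarantee makespan at most $T$ and a loss of at most $n^{1-\delta}(a_m-a_1)$, even under (6).*

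*Proof.* Given a PARTITION instance with $q$ numbers, put $K=(2q)^{\lceil1/\delta\rceil}$ and $T=qKB$. Create $q$ main jobs, where job $j$ takes time $qKc_j$ on either ES and $KB$ on every local model. Add $qK$ filler jobs, which take time 0 on model 1, time $B$ on model $m$, and time $T+1$ elsewhere. Then (6) holds.

If a partition exists, we can offload all main jobs and run all fillers on model $m$. Every job then has the best accuracy available to it. A feasible schedule that offloads all main jobs exhibits a partition. Any other feasible schedule must run at least $K$ fillers on model 1, and so loses at least $K(a_m-a_1)$. Finally, $n\le2qK\le K^{1+\delta}$, so $n^{1-\delta}<K$. ∎

## VIII. Conclusion

We have determined how far the overrun permitted by AMR² can be removed when the number $d$ of resources is fixed. On every feasible instance, two nearly optimal and nearly feasible schedules that together meet all limits can be found in polynomial time. A single schedule can be guaranteed to meet $\lceil d/2\rceil$ limits, and no more unless P $=$ NP.

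These are worst-case results, and the exponent of SPAC is too large for use on a device. Under ETH, the best exponent lies between $d/\mathrm{polylog}\,d$ and $O(d^7)$, and closing this gap is open. It is also open whether Theorem 4 holds when each model uses only one resource.
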